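\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\fl}[1]{\lfloor#1\rfloor}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Algorithmic Dimensions of Self-Similar Sets\\
beyond Computability and the Open Set Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

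\begin{abstract}
Tadaki proved that the maximal degree of randomness of the points of a
self-similar set $F\subset\R^N$ gives its Hausdorff dimension $D$,
provided that the generating similarities are computable and satisfy the
open set condition.
We replace each of these hypotheses, in the presence of the other, by a
necessary and sufficient condition.
For computable similarities with arbitrary overlaps, his full conclusion
holds if and only if $\Hm^D(F)>0$.
For arbitrary similarities with the open set condition, it holds if and
only if the first $n$ digits of a certain finite list $\theta$ of
parameters of $F$ have complexity $o(n)$.
In the latter setting we prove more.
Up to $o(n)$, the complexity of the first $n$ digits of every point of $F$
exceeds $Dn$ by at most that of $\theta$, and for some point the excess is
at least a fixed fraction of that of $\theta$.
With a logarithmic loss, the lower bound holds without any separation if
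the linear parts have no non-zero proper invariant subspace of dimension
at most $D$.
This includes every self-similar set on the line.
\end{abstract}

\textbf{Key words\/}:
Kolmogorov complexity, partial randomness, algorithmic dimension,
Hausdorff dimension, self-similar set, entropy.

\medskip

\textbf{2020 Mathematics Subject Classification}:
Primary 68Q30; Secondary 28A80, 28A78.

\section{Introduction}

For a point $x\in\R^N$, let $K_n(x)$ be the Kolmogorov complexity of the
first $n$ binary digits of its coordinates.
The growth of $K_n(x)$ over the points of a set was related to the
Hausdorff dimension of the set by Ryabko \cite{Ryabko} and Staiger
\cite{Staiger93}.
Tadaki \cite{Tadaki} obtained a finer relation for self-similar sets.
Suppose that $F$ is generated by similarities which have computable
coefficients and satisfy the open set condition, and let $D=\dim_HF$.
His theorem says that
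\begin{equation}\label{eq:tadaki}
  \forall\,x\in F\quad K_n(x)\le Dn+o(n),
  \qquad
  \exists\,x\in F\quad K_n(x)-Dn\to\infty .
\end{equation}
Consequently his six algorithmic dimensions of $F$ all exist and equal $D$.

Under the same two hypotheses, Lutz and Mayordomo \cite{LM} computed the
effective dimensions of every point of $F$ from its coding sequence; see
\cite{GLMM} and \cite{Porter} for further developments.
The correspondence principle of Staiger \cite{Staiger98} and Hitchcock
\cite{Hitchcock} needs no separation, but it assumes an effective
description of the set, and gives a supremum rather than a maximum.
The point-to-set principle \cite{LL} applies to every set, but moves the
description of the set into an oracle.
Thus none of these results says when \eqref{eq:tadaki} is true.
The closest study of non-computable self-similar sets that we know is that
of Dougherty, Lutz, Mauldin, and Teutsch \cite{DLMT}, on translates of the
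Cantor set by a Martin-L\"of random real.

We first dispose of the open set condition.
For computable similarities, \eqref{eq:tadaki} is equivalent to
$\Hm^D(F)>0$, and four of the six dimensions equal $D$ in any case.
This part is a short combination of Falconer's theorem \cite{Falconer}
with arguments of \cite{Tadaki}, \cite{Staiger98}, and \cite{Hitchcock}.

Our main result concerns computability.
We attach to $F$ a vector $\theta$, its reduced parameter.
For the Cantor set, the von Koch curve, and the Sierpi\'nski gasket it is
simply the list of coefficients of the similarities.
Under the open set condition we prove that, for some $c>0$,
\begin{align*}
  \forall\,x\in F\quad &K_n(x)\le Dn+K_n(\theta)+O(\log n),\\
  \exists\,x\in F\quad &K_n(x)\ge Dn+c\,K_n(\theta)-o(n).
\end{align*}
So a single point carries, at all precisions at once, a fixed fraction of
the information in $\theta$ on top of the $Dn$ bits supplied by the
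geometry.
In particular \eqref{eq:tadaki} holds exactly when $K_n(\theta)=o(n)$.
We also prove the lower bound, with a logarithmic loss, for arbitrary
overlaps, provided that the linear parts have no non-zero proper invariant
subspace of dimension at most $D$.
On the line this is no restriction.
When $D<N$ and both this condition and the open set condition fail, we
prove the upper bound but no lower bound involving $\theta$.

The nearest geometric results are Hochman's theorems on entropy growth
\cite{Hochman14}, \cite{Hochman16}.
In particular, \cite[Theorem 4]{Hochman16} shows that a
positive-dimensional family of affine images of one porous subset of $\R$
of positive dimension has a union of strictly larger dimension.
See also \cite{OO} for sums with self-similar sets.
In our problem the shape of the set varies with the parameter, the set need
not be porous, and we seek a gain which is linear or almost linear.
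We take the method of local entropy averages and linearization from
\cite{HS} and \cite{Hochman16}.
In place of an inverse theorem, we obtain entropy growth by estimating an
unknown translation from a bounded number of random samples.

Section 2 fixes the definitions.
Section 3 treats computable self-similar sets with overlaps.
Section 4 states the main theorem and derives its consequences, one of
which is purely geometric.
The proof of the main theorem occupies the Appendix.

\section{Preliminary definitions}

Logarithms are to base two.
A cube of level $n$ is a half-open dyadic cube of side $2^{-n}$, and
$B(x,r)$ is a closed ball.
The positive constants $c,C$ may change from line to line.
They, and all implied constants, may depend on the similarities.

Let $H$ denote prefix-free Kolmogorov complexity.
For $x\in\R^N$, let $x_k$ be the first $k$ bits of the sequence which
interleaves the binary expansions of the fractional parts of the
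coordinates, and put $K_n(x)=H(x_{Nn})$.
On a bounded set we have $K_n(x)=H(n,\fl{2^nx})+O(1)$.
We write
\[
  \dim x=\liminf_{n\to\infty}\frac{K_n(x)}{n},\qquad
  \Dim x=\limsup_{n\to\infty}\frac{K_n(x)}{n}.
\]
Since $H(x_{k+1})=H(x_k)+O(1)$, the next two definitions are equivalent to
those of \cite{Tadaki}.

\begin{definition}[degrees of randomness]
  A point $x\in\R^N$ is $D/N$-compressible if $\Dim x\le D$.
  It is Chaitin $D/N$-random if $K_n(x)-Dn\to\infty$,
  weakly Chaitin $D/N$-random if $K_n(x)-Dn$ is bounded below,
  and semi $D/N$-random if $\dim x\ge D$.
\end{definition}

\begin{definition}[algorithmic dimensions]
  For non-empty $F\subset\R^N$, put
  $\underline{\dim}_AF=\sup_{x\in F}\dim x$ and
  $\overline{\dim}_AF=\sup_{x\in F}\Dim x$.
  If these agree, $\dim_{A4}F$ is their common value.
  For $k=1,2,3$, we write $\dim_{Ak}F=D$ if every point of $F$ is
  $D/N$-compressible and some point of $F$ is, respectively, Chaitin,
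  weakly Chaitin, or semi $D/N$-random.
\end{definition}

Clearly $\dim_{Ak}F=D$ implies $\dim_{A(k+1)}F=D$, and \eqref{eq:tadaki}
means that $\dim_{A1}F=D$.

From now on, $S_1,\dots,S_m$ are similarities of $\R^N$ with linear parts
$M_i$ and ratios $c_i\in(0,1)$.
We denote by $\eta$ the vector of all their coefficients, by
$F=\bigcup_iS_i(F)$ their invariant set, and we put $D=\dim_HF$.
For a word $w=i_1\dots i_k$ we write $S_w=S_{i_1}\circ\dots\circ S_{i_k}$
and $c_w=c_{i_1}\cdots c_{i_k}$, and similarly for other families of maps.
The open set condition asks for a non-empty bounded open set $O$ such that
the $S_i(O)$ are disjoint subsets of $O$.
It implies that $\sum_ic_i^D=1$ and $\Hm^D(F)>0$ \cite{Hutchinson}, and
that $O$ can be chosen to meet $F$ \cite{Schief}.

The following facts need no separation.
Part (a) is due to Falconer \cite{Falconer}, and (b) is a standard
by-product of its proof.

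\begin{lemma}\label{basic}
  \
  \begin{enumerate}
    \item[(a)] The number of cubes of level $n$ which meet $F$ is at most
      $O(2^{Dn})$ and at least $2^{Dn-o(n)}$.
    \item[(b)] Some probability measure on $F$ gives mass at most
      $2^{-Dn+o(n)}$ to every cube of level $n$.
    \item[(c)] If $\Hm^D(F)>0$, then $\Hm^D(F\cap B(x,r))\asymp r^D$ for
      $x\in F$ and $0<r\le1$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For each point of a maximal $2^{-n}$-separated subset of $F$, choose a
  non-empty word $w$ such that $S_w(F)$ contains the point,
  $c_w\asymp2^{-n}$, and $\diam S_w(F)\le2^{-n-2}$.
  Let $W_n$ be the set of these words.
  The sets $S_w(F)$, $w\in W_n$, are at mutual distance at least
  $2^{-n-1}$.
  So these $S_w$ generate a subset of $F$ with the open set condition, and
  $\sum_{w\in W_n}c_w^D\le1$.
  This gives the upper bound in (a).
  The lower bound holds because Hausdorff dimension is at most lower box
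  dimension.

  For (b), take the law of the point coded by $w_1w_2\dots$, where the
  $w_j$ are independent and uniform on $W_j$.
  The sets $S_{w_1\dots w_j}(F)$ have mass $2^{-Dj^2/2+o(j^2)}$ and mutual
  distance at least $2^{-j^2/2-O(j)}$.
  For a suitable $j$ with $j^2/2=n-O(\sqrt n)$, a cube of level $n$ meets
  at most one of them.

  Part (c) is \cite[Corollary 3.1]{FF}.
\end{proof}

\section{Computable self-similar sets with overlaps}

We begin with two estimates which hold for every self-similar set.

\begin{proposition}\label{general}
  \
  \begin{enumerate}
    \item[(a)] $F$ contains a semi $D/N$-random point.
      If $\Hm^D(F)>0$, it contains a Chaitin $D/N$-random point.
    \item[(b)] $K_n(x)\le Dn+K_n(\eta)+O(\log n)$ for every $x\in F$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (a) For $\delta>0$, the points of $F$ with $K_n(x)\le(D-\delta)n$ lie in
  $O(2^{(D-\delta)n})$ cubes of level $n$.
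  Lemma \ref{basic} (b) and the Borel--Cantelli lemma give the first
  claim.
  Next fix $C$, and consider the cubes, of all levels $n$, which meet $F$
  and on which $K_n\le Dn+C$.
  By Kraft's inequality, the sum of $2^{-Dn}$ over these cubes is finite.
  So the points lying in infinitely many of them form an $\Hm^D$-null set.
  This gives the second claim.

  (b) For large $n$, the vector $2^{-n}\fl{2^n\eta}$ defines affine
  contractions $S'_i$.
  For a suitable integer $C$, the finite set
  $F_n=\{S'_w(0):\abs{w}=Cn\}$ is at Hausdorff distance $O(2^{-n})$ from
  $F$.
  By Lemma \ref{basic} (a) it meets $O(2^{Dn})$ cubes of level $n$.
  The cube of $x$ is determined by the index of one of these and $O(1)$
  further bits.
\end{proof}

\begin{theorem}\label{computable}
  Suppose that $\eta$ is computable.
  Then $\dim_{A3}F=D$, and
  \[
    \dim_{A1}F\text{ exists}\iff\dim_{A2}F\text{ exists}\iff\Hm^D(F)>0 .
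  \]
\end{theorem}

\begin{proof}
  By Proposition \ref{general}, it remains to show that if $\Hm^D(F)=0$,
  then no point of $F$ is weakly Chaitin $D/N$-random.
  Here $D>0$.
  The sets $F_n$ above are uniformly computable.
  If $F_n$ meets $a_n$ cubes of level $n$, then
  $D=\sup_n(\log a_n-C)/n$ for some integer $C$, by Lemma \ref{basic} (a).
  Hence the rationals below $D$ can be enumerated.

  For every $k\ge1$ there are a rational $q\in(0,D)$ and a finite cover of
  $F$ by open balls, with rational centers and radii $2^{-n_i}$, such that
  $\sum_i2^{-qn_i}<2^{-2k}$.
  The covering property can be verified in finite time by means of the
  $F_n$, so such data can be found effectively from $k$.
  By the Kraft--Chaitin theorem, the $i$th ball of the $k$th cover has
  complexity at most $qn_i-k+O(1)$.
  Thus for every $x\in F$ and every $k$ there is $n$ with
  $K_n(x)\le Dn-k+O(1)$.
\end{proof}

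\begin{example}
  The invariant set $F$ of $x/3$, $(x+1)/3$, $(x+\sqrt2)/3$ has dimension
  one \cite{Hochman14} and Lebesgue measure zero \cite{Kenyon}.
  So $\dim_{A3}F=1$, while $\dim_{A1}F$ and $\dim_{A2}F$ do not exist.
  The halting self-similar set of \cite{Tadaki} shows this behavior with
  infinitely many maps; here three suffice.
\end{example}

\section{Non-computable self-similar sets}

Not all coefficients affect the complexity of the points.
For instance, the product of a Cantor set and a segment can be moved along
the segment at no cost.
We first remove coefficients of this kind.

\begin{definition}[full subspace]
  A linear subspace $V\subset\R^N$ is invariant if $M_iV=V$ for all $i$.
  It is full if it is invariant and the orthogonal projection of $F$ to
  $V^\perp$ has Hausdorff dimension $D-\dim V$.
\end{definition}

This projection always has dimension at least $D-\dim V$, and $\{0\}$ is
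always full.
Fix a full subspace $V$ of the largest possible dimension $d$, and let
$d+e$ be the dimension of the affine hull of $F+V$.
After a permutation of coordinates, this hull has a parametrization
\begin{equation}\label{eq:phi}
  \Phi(z,y)=(z,\;L_1z+y,\;L_2z+L_3y+b),\qquad z\in\R^d,\ y\in\R^e,
\end{equation}
in which $V=\{(z,L_1z,L_2z):z\in\R^d\}$.
Each $S_i$ preserves the hull and permutes the translates of $V$.
So it acts on $y$ by an invertible affine map $T_i$, whose linear part we
call $A_i$.
The distance between translates of $V$ defines a Euclidean norm on $\R^e$,
for which $T_i$ is a similarity of ratio $c_i$.
The invariant set $G$ of $T_1,\dots,T_m$ affinely spans $\R^e$, has
dimension $s=D-d$, and satisfies $F+V=\Phi(\R^d\times G)$.

\begin{definition}[reduced parameter]
  The reduced parameter $\theta\in\R^p$ is the list of the entries of
  $L_1,L_2,L_3,b$ and the coefficients of $T_1,\dots,T_m$.
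\end{definition}

Our results hold for any choice of $V$ and of the permutation.
If $V=\{0\}$ and $F$ lies in no hyperplane, we can take $\theta=\eta$.
If $D=N$, then $\theta$ is empty and we put $K_n(\theta)=0$.
We consider two hypotheses.
\begin{enumerate}
  \item[(O)] The open set condition holds.
  \item[(I)] There is no invariant subspace $W\ne\R^N$ with
    $0<\dim W\le D$.
\end{enumerate}
Hypothesis (I) allows arbitrary overlaps.
It holds if $N=1$, if $D<1$, or if the $M_i$ act irreducibly.

\begin{theorem}\label{main}
  Let $F\subset\R^N$ be a self-similar set with Hausdorff dimension $D$ and
  reduced parameter $\theta$.
  \begin{enumerate}
    \item[(a)] Every $x\in F$ satisfies
      $K_n(x)\le Dn+K_n(\theta)+O(\log n)$.
    \item[(b)] Under \textup{(O)}, there are $x\in F$ and $c>0$ such that
      \[
        K_n(x)\ge Dn+c\,K_n(\theta)-o(n).
      \]
    \item[(c)] Under \textup{(I)}, there are $x\in F$ and $c>0$ such that,
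      for each $\varepsilon\in(0,1/2)$,
      \[
        K_n(x)\ge Dn+\frac{c}{\log(1/\varepsilon)}
        \bigl(K_n(\theta)-\varepsilon n\bigr)-o(n).
      \]
  \end{enumerate}
\end{theorem}

We postpone the proof to the Appendix and turn to the consequences.
Under (O), the theorem gives at once
\[
  c\dim\theta\le\underline{\dim}_AF-D\le\dim\theta,\qquad
  c\Dim\theta\le\overline{\dim}_AF-D\le\Dim\theta .
\]
The next corollary contains Tadaki's theorem together with its converse.

\begin{corollary}\label{char}
  Assume \textup{(O)} or \textup{(I)}.
  Then these statements are equivalent.
  \begin{enumerate}
    \item[(a)] $\dim_{A3}F=D$.
    \item[(b)] $\dim_{A4}F=D$.
    \item[(c)] $\overline{\dim}_AF=D$.
    \item[(d)] $\theta$ is $0$-compressible.
    \item[(e)] $F$ is contained in a self-similar set of Hausdorff
      dimension $D$ whose generating similarities have $0$-compressible
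      coefficients.
  \end{enumerate}
  If moreover $\Hm^D(F)>0$, as is the case under \textup{(O)}, they are
  also equivalent to $\dim_{A1}F=D$ and to $\dim_{A2}F=D$.
  Under either hypothesis, $\underline{\dim}_AF=D$ if and only if
  $\dim\theta=0$.
\end{corollary}

\begin{proof}
  The definitions give (a)$\Rightarrow$(b)$\Rightarrow$(c), and
  Theorem \ref{main} gives (c)$\Rightarrow$(d).
  For (e)$\Rightarrow$(a), apply Proposition \ref{general} (a) to $F$ and
  Proposition \ref{general} (b) to the larger set.
  The last two assertions follow from Proposition \ref{general} (a) and
  Theorem \ref{main}.

  It remains to prove (d)$\Rightarrow$(e).
  Take $\Phi(0,0)$ as origin, and write $\R^N$ as an orthogonal sum
  $V\oplus V'\oplus V''$, where $V\oplus V'$ is the hull of $F+V$.
  Each $T_i$ corresponds to a similarity $T'_i$ of $V'$ with ratio $c_i$.
  (If $e=0$, replace every $c_i$ by $1/2$.)
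  Let $B$ be a ball about $0$ in $V$ which contains the projection of $F$
  to $V$.
  Choose finitely many vectors $a_j=(z_j,L_1z_j,L_2z_j)$, with $z_j$
  rational, such that $B\subset\bigcup_j(c_iB+a_j)$ for each $i$.
  The invariant set of the similarities
  \[
    (v,v',v'')\mapsto(c_iv+a_j,\;T'_i(v'),\;c_iv'')
  \]
  lies between $F$ and $F+V$, so it has dimension $D$.
  Their coefficients are obtained from $\theta$ by rational operations and
  square roots of positive numbers, so they are $0$-compressible.
\end{proof}

\begin{example}
  \
  \begin{enumerate}
    \item[(a)] The central Cantor set with end points $a<b$ and ratio
      $r<1/2$ satisfies \eqref{eq:tadaki} if and only if $a,b,r$ are
      $0$-compressible.
      There are uncountably many such reals, for instance
      $\sum_{j\in P}2^{-2^j}$ for any set $P$ of positive integers.
    \item[(b)] The Sierpi\'nski gasket and the von Koch curve are
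      connected and lie in no line.
      So all their projections to lines have dimension $1>D-1$, and
      $\theta=\eta$.
      In particular, a gasket satisfies \eqref{eq:tadaki} if and only if
      its three vertices are $0$-compressible.
    \item[(c)] Translate the product of the middle-third Cantor set and
      $[0,1]$ by $(t_1,t_2)$.
      Here $V$ is the vertical axis, and \eqref{eq:tadaki} holds if and
      only if $t_1$ is $0$-compressible, whatever $t_2$ is.
  \end{enumerate}
\end{example}

Finally we record a consequence which does not mention algorithms.

\begin{corollary}\label{classical}
  Let $E\subset\R^N$ be any set, and fix $m$.
  Consider the systems of $m$ similarities which satisfy \textup{(O)} or
  \textup{(I)}, have no non-zero full subspace, and whose invariant set
  $F$ lies in no hyperplane.
  Among these, the systems with $F\subset E$ and $\dim_HF=\dim_HE$ have
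  coefficient vectors in a set of Hausdorff dimension zero.
\end{corollary}

\begin{proof}
  The point-to-set principle \cite{LL} states that
  $\dim_HE=\min_A\sup_{x\in E}\dim^Ax$ for every set $E$, where $\dim^A$ is
  $\dim$ relative to the oracle $A$.
  Fix a minimizing $A$.
  The proof of Theorem \ref{main} is unchanged relative to $A$.
  So each system in question has $\dim^A\eta=0$, since otherwise some
  $x\in F$ would have $\dim^Ax>\dim_HE$.
  Now apply the principle to the set of these $\eta$.
\end{proof}

For $E\subset\R$ with $0<\dim_HE<1$, the three side conditions hold
automatically once $\dim_HF=\dim_HE$.

\appendix
\section{Appendix}

We write $h$ for Shannon entropy and $I$ for mutual information.
For a bounded random vector $Y$ we put $h_k(Y)=h(\fl{2^kY})$, and similarly
for conditional entropy.
We use three standard facts.
\begin{enumerate}
  \item[(E1)] $h_k(Y)$ changes by $O(1)$ if $k$ changes by $O(1)$, if $Y$ is
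    perturbed by $O(2^{-k})$, or if we apply an affine map whose linear
    part is bounded and has bounded inverse.
  \item[(E2)] If $O_1,\dots,O_\kappa$ are independent and identically
    distributed given $\tau$, then
    $I(\tau;O_1,\dots,O_\kappa)\le\kappa I(\tau;O_1)$.
  \item[(E3)] If the pairs $(\xi,\zeta)$ and $(\xi',\zeta')$ differ with
    probability $\beta$, and $\xi,\xi'$ take values in a set of size $q$,
    then $\abs{h(\xi\mid\zeta)-h(\xi'\mid\zeta')}\le1+\beta\log q$.
\end{enumerate}

If $D=N$, Theorem \ref{main} follows from Proposition \ref{general} (a)
and the bound $K_n(x)\le Nn+O(\log n)$.
So we assume $D<N$, and then $p\ge1$.
Except in the proof of Theorem \ref{main} (a), we fix one of the
hypotheses (O) and (I).
Under (O) we have $\Hm^s(G)>0$, because $\Hm^D(F)>0$ and
$F\subset\Phi(\R^d\times G)$.
Under (I) we have $d=0$ and $s=D$, and every non-zero subspace of $\R^e$
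invariant under the $A_i$ has dimension greater than $s$.

\subsection{Entropy growth under translation}\label{app:growth}

In this subsection we use orthonormal coordinates for the norm in which
the $T_i$ are similarities, as (E1) permits.
Let $\nu$ be the normalized restriction of $\Hm^s$ to $G$ under (O), and
the measure on $G$ from Lemma \ref{basic} (b) under (I).
Let $Y$ have law $\nu$.
By Lemma \ref{basic}, $h_k(Y)=sk+o(k)$.
For a large integer $\ell$, put
\[
  \xi=1+\max_{0\le k\le\ell}\abs{h_k(Y)-sk},\qquad
  J=\lceil\sqrt{\ell\xi}\,\rceil .
\]
As $\ell\to\infty$, we have $J\to\infty$, $\xi=o(J)$, and $J=o(\ell)$.

Fix a positive integer $n_0$, which will be specified in
Lemma \ref{space}.
Let $U=u_01^iu$, where $u_0$ is uniform among the words of length $n_0$,
$i$ is uniform on $\{0,\dots,J-1\}$, and $u$ is uniform among the words of
length at most $e$.
These three are independent of one another and of $Y$, and we regard $U$
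as recording all of them.
Put $Y_\ell=T_U(Y)$.
The exponent $i$ randomizes the scale, and $u$ randomizes the direction.

\begin{theorem}\label{growth}
  Let $\varepsilon=0$ under \textup{(O)}, and $0<\varepsilon<1/2$ under
  \textup{(I)}.
  There is $\gamma\in(0,1]$, with $\gamma\ge c/\log(1/\varepsilon)$ in the
  second case, such that
  \[
    h_\ell(\tau+Y_\ell)\ge
    s\ell+\gamma\bigl(h_\ell(\tau)-\varepsilon\ell\bigr)-o(\ell)
  \]
  uniformly over all random vectors $\tau$ which are independent of
  $Y_\ell$ and lie in a given bounded subset of $\R^e$.
\end{theorem}

This is trivial for $e=0$, so let $e\ge1$.
For $v\ne0$, the spans of $\{A_u^{-1}v:\abs{u}\le j\}$ increase strictly
with $j$ until they become invariant.
Hence
\[
  W(v)=\operatorname{span}\{A_u^{-1}v:\abs{u}\le e\}
\]
is invariant under all $A_i$.
The next two lemmas show that small translations can be detected.

\begin{lemma}\label{holes}
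  Assume \textup{(O)}.
  There is $c>0$ such that for every sufficiently short vector $a\ne0$,
  some word $u$ with $\abs{u}\le e$ satisfies
  \[
    \nu\{y:\dist(y+A_u^{-1}a,G)>c\abs{a}\}\ge c .
  \]
\end{lemma}

\begin{proof}
  Otherwise, by compactness, there are $r_j\to0$ and a unit vector $v$ such
  that $\dist(y+r_jA_u^{-1}v,G)/r_j\to0$ in $\nu$-measure whenever
  $\abs{u}\le e$.
  Choose a basis $a_1,\dots,a_q$ of $W=W(v)$ among these vectors
  $A_u^{-1}v$, and put $C_0=\diam G+\sum_i\abs{a_i}+q$.

  Fix a large integer $R$, and write $r=r_j$.
  Call $y\in G$ exceptional if $\dist(y+ra_i,G)>r/R$ for some $i$.
  By Lemma \ref{basic} (c), there are at least $c(Rr)^{-s}$ disjoint balls
  of radius $2C_0Rr$ centered in $G$.
  Suppose that each concentric ball of half the radius contains an
  exceptional point.
  The balls of radius $r/(2R)$ about these points then form a set of
  measure at least $cR^{-2s}$, on which $\max_i\dist(y+ra_i,G)>r/(2R)$.
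  This is impossible for large $j$.
  So some ball $B=B(y_0,C_0Rr)$ with $y_0\in G$ contains no exceptional
  point.

  Choose $w$ with $y_0\in T_w(G)$ and $Rr\min_ic_i<c_w\le Rr$.
  Start at $y\in T_w(G)$, add the vectors $ra_i$ one at a time, and return
  to a nearest point of $G$ after each step.
  If each $a_i$ is used at most $R$ times, we never leave $B$.
  Hence the points
  \begin{equation}\label{eq:lattice}
    y+r\sum_{i=1}^qb_ia_i,\qquad y\in T_w(G),\quad b_i\in\{0,\dots,R\},
  \end{equation}
  lie within $qr$ of $G\cap B$.
  By Lemma \ref{basic} (c), they are covered by $O(R^s)$ balls of radius
  $r$.

  Suppose that $G$ contains $n$ points whose mutual distances modulo $W$
  are at least $1/R$.
  Since $A_wW=W$, the set \eqref{eq:lattice} then contains $nR^q$ points at
  mutual distance at least $cr$.
  Thus $n=O(R^{s-q})$, with a constant independent of $R$.
  So the projection of $G$ along $W$ has dimension at most $s-q$.
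  The image of $\R^d\times W$ under the linear part of $\Phi$ is therefore
  a full subspace of dimension $d+q$, contrary to the choice of $V$.
\end{proof}

Under (I) we use test functions in place of holes.
Let
\[
  \Delta_r(a)=\sup_\varphi\,\bigl(\Ex\varphi(Y+a)-\Ex\varphi(Y)\bigr),
  \qquad
  \sigma(a)=\sum_{\abs{u}\le e}\Delta_{\abs{a}}(A_u^{-1}a),
\]
where $\varphi$ runs over the $(1/r)$-Lipschitz functions from $\R^e$ to
$[0,1]$.
This class is invariant under translations and under
$\varphi\mapsto1-\varphi$.
In particular $\Delta_r$ is subadditive.

\begin{lemma}\label{tests}
  Assume \textup{(I)}.
  There is $c>0$ such that, for all large $\ell$ and all $a$ with
  $2^{-\ell}\le\abs{a}\le c_1^{2J}$,
  \[
    \frac1J\sum_{i=0}^{J-1}\sigma(A_1^{-i}a)\ge c .
  \]
\end{lemma}

\begin{proof}
  Put $q=\fl{s}+1$, so that $\dim W(v)\ge q$ for all $v\ne0$.
  Let $a\ne0$, $r=\abs{a}$, and $k=\fl{\log(1/r)}$.
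  By compactness of the unit sphere, we can choose $a_1,\dots,a_q$ among
  the $A_u^{-1}a$, $\abs{u}\le e$, so that the matrix with these columns
  has least singular value at least $cr$.

  Let $L$ be a positive integer.
  Let $\Xi=\sum_ib_ia_i$, with the $b_i$ uniform on $\{0,\dots,2^L-1\}$,
  and let $\zeta$ be uniform on $[0,r]^e$.
  We take all these variables and $Y$ independent.
  The probability that $y+\zeta$ lies in a given Borel set is a
  $(\sqrt e/r)$-Lipschitz function of $y$.
  By subadditivity, the laws of $Y+\zeta$ and $Y+\Xi+\zeta$ are thus at
  total variation distance at most $\sqrt e\,2^L\sigma(a)$.

  The functional $h_k-h_{k-L}$ is the conditional entropy of a variable
  with $2^{eL}$ values, so it is concave in the law.
  On each translate of $\Xi$ it is at least $qL-O(1)$, because $\Xi$ is
  uniform on $2^{qL}$ points which are $cr$-separated and have diameter
  $O(2^Lr)$.
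  The same bound therefore holds for $Y+\Xi+\zeta$.
  By (E3) and (E1),
  \begin{equation}\label{eq:window}
    h_k(Y)-h_{k-L}(Y)\ge qL-C-CL2^L\sigma(a),
  \end{equation}
  where $C$ is independent of $L$ and $a$.

  Now let $a$ be as in the statement, and put $\chi=\log(1/c_1)$.
  Apply \eqref{eq:window} to the vectors $A_1^{-i}a$, whose levels are
  $k(i)=\fl{\log(1/\abs{a})-i\chi}$.
  Take $L=\lceil j\chi\rceil$ for a fixed integer $j$, so that
  $k(i)-L=k(i+j)+O(1)$.
  The sum of the left sides over $0\le i<J$ telescopes to
  \[
    \sum_{i=0}^{j-1}\bigl(h_{k(i)}(Y)-h_{k(i+J)}(Y)\bigr)+O(J)
    \le j(s\chi J+s+2\xi)+O(J).
  \]
  Here the implied constants do not depend on $j$, and all levels lie in
  $[0,\ell]$ when $\ell$ is large.
  Dividing by $J$ and using $\xi=o(J)$, we get
  \[
    \frac{CL2^L}{J}\sum_{i=0}^{J-1}\sigma(A_1^{-i}a)\ge(q-s)L-C-o(1).
  \]
  Since $q>s$, it suffices to fix $j$ large enough.
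\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
  By (E1), we may assume that $\tau\in2^{-\ell}\Z^e$.
  Take $\kappa$ independent copies $(U^j,Y^j_\ell)$ of $(U,Y_\ell)$,
  independent of $\tau$, and form the observations
  \[
    X^j=\tau+2^{-\ell}\fl{2^\ell Y^j_\ell},\qquad
    \mathcal O=(U^j,X^j)_{j\le\kappa}.
  \]
  Since $\abs{U}=O(J)$, we have $h_\ell(Y_\ell\mid U)=s\ell-o(\ell)$.
  By (E2),
  \[
    h(\tau)-h(\tau\mid\mathcal O)\le\kappa I(\tau;U^1,X^1)
    \le\kappa\bigl(h_\ell(\tau+Y_\ell)-h_\ell(Y_\ell\mid U)\bigr).
  \]
  So the theorem follows, with $\gamma=1/(2\kappa)$, once we show that
  \begin{equation}\label{eq:posterior}
    h(\tau\mid\mathcal O)\le\tfrac12\bigl(h(\tau)+\varepsilon\ell\bigr)
    +o(\ell)
  \end{equation}
  for some $\kappa=O(1)$ under (O), and for some
  $\kappa=O(\log(1/\varepsilon))$ under (I).

  Call an integer $k$ admissible if $3J\log(1/c_1)\le k\le\ell-J$.
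  For large $\ell$, admissible $k$, and $2^{-k-2}\le\abs{a}\le2^{-k+2}$,
  the vector $A_{u_01^i}^{-1}a$ is short enough for Lemma \ref{holes}, and
  $A_{u_0}^{-1}a$ is in the range of Lemma \ref{tests}.

  \medskip
  \noindent(\textit{The case} (O))
  Let $\mu$ be the law of $\tau$.
  Let $\mathcal C$ be the set of atoms $t$ of $\mu$ such that
  $\dist(X^j-t,T_{U^j}(G))\le\sqrt e\,2^{-\ell}$ for all $j$.
  This set is determined by $\mathcal O$ and contains $\tau$.
  For $t\in\mathcal C$, let $\mathcal K(t)$ be the set of integers $k$ for
  which some $t'\in\mathcal C$ has $2^{-k-1}<\abs{t-t'}\le2^{-k}$.

  Let $k$ be admissible and $2^{-k-1}<\abs{a}\le2^{-k}$.
  By Lemma \ref{holes}, $\dist(Y_\ell+a,T_U(G))>c2^{-k}$ with probability
  at least $c$.
  If this happens for one of the $\kappa$ copies, then $\mathcal C$
  contains no $t$ with $\abs{\tau-t-a}\le c2^{-k-1}$.
  The annulus of such $a$ is covered by $O(1)$ balls of radius $c2^{-k-1}$
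  centered in it.
  So we can fix $\kappa=O(1)$ such that
  \begin{equation}\label{eq:eighth}
    \Pr(k\in\mathcal K(\tau)\mid\tau)\le1/8
    \qquad\text{for all admissible }k.
  \end{equation}

  Put $\rho_k(t)=\mu(B(t,2^{-k-2}))/\mu(B(t,2^{-k+2}))$.
  We claim that
  \begin{equation}\label{eq:kraft}
    \sum_{t\in\mathcal C}\ \prod_{k\in\mathcal K(t)}\rho_k(t)\le1 .
  \end{equation}
  We use a random ordering, as in the random partitions of \cite{MN}.
  Fix $\mathcal C$, and draw an infinite independent sequence with law
  $\mu$.
  Let $E_i(t)$ be the event that its first term in $B(t,2^{-i})$ lies in
  $B(t,2^{-i-1})$.
  The probability of $E_i(t)$ is the ratio of the masses of these two
  balls.
  Moreover $E_i(t)$ is independent of the subsequence of terms in the
  smaller ball, which determines all $E_{i'}(t)$ with $i'>i$.
  So for fixed $t$ these events are independent, and
  \[
    E(t)=\bigcap_{k\in\mathcal K(t)}\ \bigcap_{i=k-2}^{k+1}E_i(t)
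  \]
  has probability at least $\prod_{k\in\mathcal K(t)}\rho_k(t)$.
  Let $t,t'\in\mathcal C$ with $2^{-k-1}<\abs{t-t'}\le2^{-k}$.
  The balls $B(t,2^{-k-2})$ and $B(t',2^{-k-2})$ are disjoint, and both lie
  in $B(t,2^{-k+2})\cap B(t',2^{-k+2})$.
  On $E(t)$ the first is visited before the second, and on $E(t')$ the
  order is reversed.
  Thus the events $E(t)$ are disjoint, which proves \eqref{eq:kraft}.

  By \eqref{eq:kraft} and Gibbs' inequality,
  \[
    h(\tau\mid\mathcal O)\le
    \Ex\sum_{k\in\mathcal K(\tau)}\log\frac1{\rho_k(\tau)} .
  \]
  We have $\sum_{k\in\Z}\log(1/\rho_k(\tau))=4\log(1/\mu\{\tau\})$.
  So by \eqref{eq:eighth} the admissible $k$ contribute at most
  $h(\tau)/2$.
  Only $O(J)$ other values of $k$ can occur.
  Each contributes $O(1)$, by Jensen's inequality and
  \[
    \Ex\frac1{\rho_k(\tau)}
    =\int\!\!\int_{B(t',2^{-k+2})}
      \frac{d\mu(t)}{\mu(B(t,2^{-k-2}))}\,d\mu(t')=O(1).
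  \]
  For the last bound, split $B(t',2^{-k+2})$ into $O(1)$ sets of diameter at
  most $2^{-k-2}$.
  This proves \eqref{eq:posterior}.

  \medskip
  \noindent(\textit{The case} (I))
  We locate $\tau$ by testing on finer and finer nets, in the manner of
  Le Cam \cite{LeCam}.
  Let $k$ be admissible and $2^{-k-2}\le\abs{a}\le2^{-k+2}$.
  For each value of $U$, put $a'=A_{u_01^i}^{-1}a$, take a function which
  attains at least half of $\Delta_{\abs{a'}}(A_u^{-1}a')$, and compose it
  with $T_U^{-1}$.
  This gives $\varphi_{a,U}\colon\R^e\to[0,1]$ with Lipschitz constant
  $1/(\abs{a}c_u)=O(2^k)$.
  By Lemma \ref{tests}, there is a constant $\alpha>0$ such that
  \[
    \Ex\varphi_{a,U}(Y_\ell+a)\ge m_a+\alpha,\qquad
    \text{where } m_a=\Ex\varphi_{a,U}(Y_\ell).
  \]

  Let $\Gamma_k=\delta2^{-k}\Z^e$, where $\delta$ is a small constant.
  Accept $t\in\Gamma_k$ if
  \[
    \frac1\kappa\sum_{j\le\kappa}\varphi_{a,U^j}(X^j-t)\le m_a+\frac\alpha2
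    \quad\text{for all }a\in\Gamma_k\text{ with }
    2^{-k-2}\le\abs{a}\le2^{-k+2}.
  \]
  Condition on $\tau$, and let $\tau_k$ be a point of $\Gamma_k$ nearest to
  $\tau$.
  For $t=\tau_k$, each of these averages has mean at most $m_a+\alpha/4$.
  If $2^{-k-1}<\abs{\tau-t}\le3\cdot2^{-k}$ and $a\in\Gamma_k$ is nearest to
  $\tau-t$, the mean is at least $m_a+3\alpha/4$.
  Call $k$ good if $\tau_k$ is accepted and no $t$ of the second kind is.
  Only $O(1)$ pairs $(t,a)$ are involved.
  By Hoeffding's inequality, $k$ fails to be good with probability at most
  $\beta=C2^{-c\kappa}$.

  We now describe, given $\mathcal O$, points $t_k$ with
  $\abs{t_k-\tau}\le2^{-k}$.
  For the first admissible $k$ we supply $t_k=\tau_k$, which costs $O(J)$
  bits.
  If $k$ is good, we supply a blank symbol, and $t_{k+1}$ is the
  lexicographically first accepted point of $\Gamma_k\cap B(t_k,2^{-k+1})$.
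  Otherwise we supply $t_{k+1}=\tau_k$, as one of the $O(1)$ points of that
  set.
  Each symbol has entropy $O(\sqrt\beta)$.
  After the last admissible $k$, a further $O(J)$ bits determine $\tau$.
  Hence $h(\tau\mid\mathcal O)=O(\sqrt\beta\,\ell+J)$, and
  \eqref{eq:posterior} holds for some $\kappa=O(\log(1/\varepsilon))$.
\end{proof}

\subsection{The proof of Theorem \ref{main}}

A vector $t\in\R^p$ near $\theta$ defines affine contractions $T_i^t$ of
$\R^e$, with linear parts $A^t_i$, and a map $\Phi^t$ of the form
\eqref{eq:phi}.
The $T_i^t$ need not be similarities.
For an infinite word $\omega$, put
\[
  y^t(\omega)=\lim_{k\to\infty}T^t_{\omega_1\dots\omega_k}(0),\qquad
  X^t(z,\omega)=\Phi^t(z,y^t(\omega)).
\]
Termwise differentiation of the series for $y^t$ shows that the first two
derivatives of $X^t$ in $t$ are bounded near $\theta$, uniformly for all
$\omega$ and bounded $z$.
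We write $\partial_v$ for the derivative at $t=\theta$ in the direction
$v$.

\begin{proof}[Proof of Theorem \ref{main} \textup{(a)}]
  Fix a box $Q_0\subset\R^d$ with integer corners such that
  $F\subset\Phi(Q_0\times G)$, and put $t=2^{-n}\fl{2^n\theta}$.
  The points $\Phi^t(z,T^t_w(0))$, with $z\in Q_0\cap2^{-n}\Z^d$ and
  $\abs{w}=Cn$, form a set at Hausdorff distance $O(2^{-n})$ from
  $\Phi(Q_0\times G)$.
  By Lemma \ref{basic} (a) for $G$, this set meets $O(2^{(d+s)n})$ cubes of
  level $n$.
  We conclude as in Proposition \ref{general} (b).
\end{proof}

For the lower bounds we construct a random point of $F$.
This needs two lemmas.

\begin{lemma}\label{product}
  There are a dyadic cube $Q\subset\R^d$ and a word $w_0$ such that
  $\Phi(Q\times T_{w_0}(G))\subset F$.
\end{lemma}

\begin{proof}
  This is clear if $d=0$.
  Otherwise (O) holds, and we choose the open set $O$ to meet $F$.
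  Since $F\subset\overline O$, the open set $S_w(O)$ misses $S_{w'}(F)$ for
  every other word $w'$ of the same length as $w$.
  Hence $F\cap S_w(O)=S_w(F\cap O)$.

  By Lemma \ref{basic} (c) for $G$, the restriction of $\Hm^D$ to $F+V$
  gives mass comparable to $r^D$ to each ball of radius $r\le1$ centered in
  $F+V$.
  Suppose that the relatively open set $P=(O\cap(F+V))\setminus F$ is not
  empty.
  Then $S_w(P)\subset(F+V)\setminus F$ has measure $c_w^D\Hm^D(P)>0$, and
  lies within distance $Cc_w$ of every point of $S_w(F)$.
  So no point of $F$ is a density point of $F$ in $F+V$, which contradicts
  $\Hm^D(F)>0$.
  Thus $F$ contains the non-empty relatively open set $O\cap(F+V)$, and the
  lemma follows.
\end{proof}

Let $\mathcal W$ be the finite-dimensional space of continuous functions of
$\omega$ spanned by $1$, the coordinates of $y^\theta$, and the
coordinates of all $\partial_vy$.
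We give it the supremum norm.

\begin{lemma}\label{space}
  There are $C$ and $n_0$ such that every $g\in\mathcal W$ has the following
  properties.
  For every word $w$, the function $g(w\,\cdot)$ lies in $\mathcal W$ and
  has norm at least $C^{-\abs{w}}\|g\|$.
  Also, $\abs{g}\ge\|g\|/2$ on some cylinder of length $n_0$.
\end{lemma}

\begin{proof}
  We have $y^\theta(i\omega)=T_i(y^\theta(\omega))$ and
  \begin{equation}\label{eq:tangent}
    \partial_vy(i\omega)=
    A_i\,\partial_vy(\omega)+(\partial_vT_i)(y^\theta(\omega)).
  \end{equation}
  So the vector formed by $y^\theta$ and its $p$ partial derivatives at
  $i\omega$ is an invertible affine function of the same vector at
  $\omega$.
  Therefore $g\mapsto g(i\,\cdot)$ maps $\mathcal W$ onto itself, and is
  invertible.
  This gives the first property.
  The second follows from equicontinuity of the unit sphere of
  $\mathcal W$.
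\end{proof}

We use this $n_0$ in Section \ref{app:growth}.
For each large $\ell$, append to $U$ a measurably chosen coding sequence
of $Y$.
Keep the first $C\ell$ letters, where the integer $C$ is so large that all
words of this length have ratio at most $2^{-\ell}$.
The resulting word $\Omega$ satisfies $T_\Omega(0)=Y_\ell+O(2^{-\ell})$.
Approximate its law within total variation $1/\ell$ by a law $P_\ell$ with
rational probabilities.
Under $P_\ell$, each word of length $n_0$ is a prefix with probability at
least $m^{-n_0}/2$.
By (E1) and (E3), Theorem \ref{growth} remains true with $T_\Omega(0)$ in
place of $Y_\ell$, where $\Omega$ has law $P_\ell$.

Choose integers $\ell_0\le\ell_1\le\dotsb$ tending to infinity, with
$\ell_0$ large and $\ell_n=O(\log n)$.
We let them grow so slowly that the list $(\ell_j,P_{\ell_j})_{j\le n}$ has
complexity $o(n)$.
This is possible because the list is determined by $n$, the laws $P_\ell$
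with $\ell\le\ell_n$, and the at most $\ell_n$ places where $\ell_j$
changes.
Put $k_j=\ell_0+\dots+\ell_{j-1}$, with $k_0=0$.

Let $Z$ be uniform on $Q$, and let $\Omega_j$ have law $P_{\ell_j}$, all
independent.
From now on $\Omega=(\Omega_j)_{j\ge0}$, and $\Pb$ is the law of
$(Z,\Omega)$.
Starting from the word $w_0$ of Lemma \ref{product}, let $w_{j+1}$ be the
shortest prefix of $w_j\Omega_j$ with ratio at most $2^{-k_{j+1}}$.
As $\ell_0$ is large, $w_{j+1}$ extends $w_j$ by at least $n_0$ letters.
Moreover $c_{w_j}\asymp2^{-k_j}$ and $\abs{w_j}=O(k_j+1)$.
Let $\omega=\lim_jw_j$, and abbreviate $X^t(Z,\omega)$ to $X^t$.
By Lemma \ref{product}, $X^\theta\in F$.
The construction does not depend on $\varepsilon$.

\begin{lemma}\label{smallball}
  Uniformly for unit vectors $v\in\R^p$,
  \[
    \Pb\bigl(\abs{\partial_vX}<2^{-\log^4n}\bigr)=O(n^{-5}).
  \]
\end{lemma}

\begin{proof}
  Let $g\in\mathcal W$, and apply Lemma \ref{space} to $g(w_j\,\cdot)$.
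  Given $\Omega_0,\dots,\Omega_{j-1}$, with probability at least
  $m^{-n_0}/2$ the word $\Omega_j$ forces
  $\abs{g(\omega)}\ge C^{-\abs{w_j}}\|g\|/2$.
  Trying all $j<\log^2n$, we obtain
  \begin{equation}\label{eq:small}
    \Pb\bigl(\abs{g(\omega)}<2^{-C\log^3n}\|g\|\bigr)=O(n^{-5}).
  \end{equation}

  Each coordinate of $\partial_vX(z,\omega)$ has the form
  $a\cdot z+g(\omega)$, with $a\in\R^d$ and $g\in\mathcal W$ linear in $v$.
  Suppose that all these $a$ and $g$ vanish.
  The second block of \eqref{eq:phi} gives $\partial_vL_1=0$ and
  $\partial_vy\equiv0$.
  By \eqref{eq:tangent}, each $\partial_vT_i$ vanishes on $G$, and hence on
  its affine hull $\R^e$.
  The third block then shows that $\partial_vL_2$, $\partial_vL_3$, and
  $\partial_vb$ vanish.
  Thus $v=0$.

  So for a unit vector $v$, some coordinate has $\abs{a}+\|g\|\ge c$.
  For this coordinate, $\|a\cdot z+g\|\ge n^{-5}$ for all $z\in Q$ outside a
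  set of measure $O(n^{-5})$.
  Indeed, this is clear if $\abs{a}$ is below a small constant, and
  otherwise it follows by evaluating at one fixed $\omega$.
  Now condition on $Z=z$, and apply \eqref{eq:small} to $a\cdot z+g$.
\end{proof}

The next proposition says that a small set cannot capture $X^t$ for many
values of $t$.

\begin{proposition}\label{count}
  Let $\varepsilon$ and $\gamma$ be as in Theorem \ref{growth}.
  Let $E$ be a union of $\#E$ cubes of level $n$.
  Let $\mathcal T\subset2^{-n}\Z^p\cap B(\theta,2^{1-\sqrt n})$ be a
  non-empty set such that $\Pb(X^t\in E)\ge n^{-2}$ for all
  $t\in\mathcal T$.
  Then, uniformly in $E$ and $\mathcal T$,
  \[
    \log\#E\ge
    Dn+\gamma\Bigl(\frac1p\log\#\mathcal T-\varepsilon n\Bigr)-o(n).
  \]
\end{proposition}

\begin{proof}
  Let $\mathbf t$ be uniform on $\mathcal T$.
  Given $\mathbf t=t$, let $(Z,\Omega)$ have the law $\Pb$ conditioned on
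  $X^t\in E$.
  This law has density at most $n^2$ with respect to $\Pb$.
  Put $X=X^{\mathbf t}$, so that $\log\#E\ge h_n(X)$.
  It suffices to prove that
  \begin{align}
    \log\#\mathcal T&\le p\,h_n(X\mid Z,\Omega)+o(n),\label{eq:first}\\
    h_n(X)&\ge Dn+\gamma\bigl(h_n(X\mid Z,\Omega)-\varepsilon n\bigr)-o(n).
    \label{eq:second}
  \end{align}

  \noindent(\textit{Proof of} \eqref{eq:first})
  Take $p$ copies of $(Z,\Omega,\fl{2^nX})$ which are independent given
  $\mathbf t$.
  Each copy determines the derivative matrix of $t\mapsto X^t(Z,\omega)$ at
  $\theta$.
  We select one row from each matrix in turn.
  At each step, take a unit vector $v$ orthogonal to the rows already
  selected.
  By Lemma \ref{smallball} and the density bound, except with probability
  $O(n^{-3})$, the next matrix has a row whose inner product with $v$ has
  modulus at least $2^{-\log^4n}/\sqrt N$.

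  If all steps succeed, the selected rows have determinant at least
  $2^{-O(\log^4n)}$ in modulus.
  As they are bounded, their least singular value is also at least
  $2^{-O(\log^4n)}$.
  On $B(\theta,2^{1-\sqrt n})$ the derivatives vary by only
  $O(2^{-\sqrt n})$.
  So the $p$ copies confine $\mathbf t$ to $2^{O(\log^4n)}$ points of
  $\mathcal T$.
  Since $\log\#\mathcal T=O(n)$, the entropy of $\mathbf t$ given the copies
  is $o(n)$.
  By (E2),
  \[
    \log\#\mathcal T\le
    p\bigl(I(\mathbf t;Z,\Omega)+h_n(X\mid Z,\Omega)\bigr)+o(n),
  \]
  and $I(\mathbf t;Z,\Omega)\le2\log n$ by the density bound.

  \medskip
  \noindent(\textit{Proof of} \eqref{eq:second})
  We consider the indices $j$ with $k_{j+1}\le n$.
  There are $o(n)$ of them, and their $\ell_j$ add up to $n-O(\log n)$.
  Put
  \[
    R_j=\Phi^{\mathbf t}(Z,T^{\mathbf t}_{w_j}(0)),\qquad
    y_j=T_{\Omega_j}(0),\qquad \Lambda y=(0,y,L_3y).
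  \]
  Since $\abs{w_j}=O(n)$ and the $A_i$ are similarities,
  $\|A^{\mathbf t}_{w_j}-A_{w_j}\|=O(c_{w_j}n2^{-\sqrt n})$.
  If $\omega=w_j\omega'$, then $\omega'$ and $\Omega_j$ share a prefix of
  ratio $O(2^{-\ell_j})$.
  So $y^{\mathbf t}(\omega')=y_j+O(2^{-\ell_j}+2^{-\sqrt n})$.
  As $\ell_j=O(\log n)$, it follows that
  \begin{equation}\label{eq:linear}
    X=R_j+\Lambda A_{w_j}y_j+O(2^{-k_{j+1}}).
  \end{equation}

  Let
  \[
    \mathcal F_j=(\mathbf t,Z,\Omega_0,\dots,\Omega_{j-1}),\qquad
    \mathcal G_j=(\fl{2^{k_j}R_j},Z,\Omega_0,\dots,\Omega_{j-1}).
  \]
  Both $R_j$ and $\mathcal G_j$ are functions of $\mathcal F_j$.
  By \eqref{eq:linear}, each of $\fl{2^{k_j}X}$ and $\fl{2^{k_j}R_j}$ leaves
  $O(1)$ possibilities for the other.
  Using \eqref{eq:linear} once more for the second line, we get
  \begin{align}
    h_{k_{j+1}}(X\mid Z,\fl{2^{k_j}X})
      &\ge h_{k_{j+1}}(X\mid\mathcal G_j)-O(1),\label{eq:low}\\
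    h_{k_{j+1}}(X\mid Z,\Omega,\fl{2^{k_j}X})
      &\le h_{k_{j+1}}(R_j\mid\mathcal G_j)+O(1).\label{eq:up}
  \end{align}

  Let $\beta_j$ be the expected total variation distance between
  $P_{\ell_j}$ and the law of $\Omega_j$ given $\mathcal F_j$.
  The density bound, the chain rule for relative entropy, and Pinsker's
  inequality give $\sum_j\beta_j^2=O(\log n)$.
  Hence $\sum_j\beta_j\ell_j=o(n)$, by the Cauchy--Schwarz inequality.
  By coupling, there is a word $\Omega'_j$ of law $P_{\ell_j}$, independent
  of $\mathcal F_j$, which differs from $\Omega_j$ with probability
  $\beta_j$.
  Put $y'_j=T_{\Omega'_j}(0)$.

  Condition on $\mathcal G_j$, which fixes $Z$ and $w_j$.
  Apply the map
  \[
    (z,x',x'')\mapsto\bigl(A_{w_j}^{-1}x',\;2^{k_j}(x''-L_3x')\bigr),
  \]
  followed by a translation determined by $\mathcal G_j$.
  In the variables $(x',x'')$, this is $2^{k_j}$ times a map of the kind
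  allowed in (E1).
  It sends $R_j$ to a vector $(\tau,\tau')$ in a fixed bounded set, and
  $R_j+\Lambda A_{w_j}y_j$ to $(\tau+y_j,\tau')$.
  Write $\ell=\ell_j$.
  By \eqref{eq:linear}, (E1), and (E3),
  \[
    h_{k_{j+1}}(X\mid\mathcal G_j)\ge
    h_\ell(\tau'\mid\mathcal G_j)
    +h_\ell(\tau+y'_j\mid\mathcal G_j,\fl{2^\ell\tau'})-O(1+\beta_j\ell).
  \]
  Under the conditioning in the second term, $y'_j$ keeps its law and is
  independent of $\tau$.
  So Theorem \ref{growth} applies to that term.
  Since $\gamma\le1$ and
  $h_\ell(\tau,\tau'\mid\mathcal G_j)=h_{k_{j+1}}(R_j\mid\mathcal G_j)+O(1)$,
  we obtain
  \[
    h_{k_{j+1}}(X\mid\mathcal G_j)\ge
    s\ell_j+\gamma\bigl(h_{k_{j+1}}(R_j\mid\mathcal G_j)
    -\varepsilon\ell_j\bigr)-o(\ell_j)-O(\beta_j\ell_j).
  \]
  Insert \eqref{eq:low} and \eqref{eq:up}, and sum over $j$.
  As $\ell_j\to\infty$, the errors add up to $o(n)$, and the chain rule
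  gives
  \[
    h_n(X\mid Z)\ge
    sn+\gamma\bigl(h_n(X\mid Z,\Omega)-\varepsilon n\bigr)-o(n).
  \]
  Finally, $h_n(X)\ge h_n(Z)+h_n(X\mid Z)$, and $h_n(Z)\ge dn-O(\log n)$ by
  the density bound.
  This proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} \textup{(b)} and \textup{(c)}]
  Let $\lambda_n=O(n)$ be the least integer such that
  $\Pb(K_n(X^\theta)\le\lambda_n)\ge n^{-2}$.
  By the Borel--Cantelli lemma, there is $x\in F$ with $K_n(x)\ge\lambda_n$
  for all large $n$.
  We estimate $\lambda_n$ from below.

  Fix a box with integer corners which contains $F$ in its interior.
  Let $E$ be the union of the cubes of level $n$ in this box on which
  $K_n\le\lambda_n$.
  There are $O(2^{\lambda_n})$ such cubes, and they can be enumerated from
  $n$ and $\lambda_n$.

  Consider the following data:
  \begin{enumerate}
    \item[(i)] $n$, $\lambda_n$, and the list $(\ell_j,P_{\ell_j})_{j\le n}$;
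    \item[(ii)] a rational point $t_0$ with
      $\abs{t_0-\theta}\le2^{-\lceil\sqrt n\rceil-1}$;
    \item[(iii)] the outcomes of all comparisons $c_w\le2^{-k}$ with
      $\abs{w}\le n^2$ and $0\le k\le n^2$.
  \end{enumerate}
  Item (i) costs $o(n)$ bits, and (ii) costs $O(\sqrt n)$ bits.
  Item (iii) records the position of the vector $(\log c_i)_i\in\R^m$
  relative to $n^{O(1)}$ known rational hyperplanes.
  There are $n^{O(1)}$ possible sign patterns, and they can be listed
  effectively.
  So (iii) costs $O(\log n)$ bits.

  Put $\widehat X^t=\Phi^t(2^{-n}\fl{2^nZ},T^t_{w_n}(0))$.
  For $t\in B(\theta,2^{1-\sqrt n})$ we have
  $\widehat X^t=X^t+O(2^{-n})$.
  For rational $t$, the variable $\widehat X^t$ takes finitely many rational
  values with rational probabilities, and its law is computable from $t$
  and the data.
  For a large integer constant $C$, let
  \[
    \mathcal T=\Bigl\{t\in2^{-n}\Z^p:\
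    \abs{t-t_0}\le2^{-\lceil\sqrt n\rceil},\ \
    \Pb\bigl(\dist(\widehat X^t,E)<C2^{-n}\bigr)\ge n^{-2}\Bigr\}.
  \]
  This set can be enumerated from the data, and it contains
  $2^{-n}\fl{2^n\theta}$ for large $n$.
  Giving the index of that point in the enumeration, we see that
  \[
    K_n(\theta)\le\log\#\mathcal T+o(n).
  \]

  Proposition \ref{count} applies to $\mathcal T$ after $E$ is enlarged by
  $O(1)$ neighbors of each of its cubes.
  Hence, for large $n$,
  \begin{equation}\label{eq:final}
    K_n(x)\ge\lambda_n\ge
    Dn+\frac\gamma p\bigl(K_n(\theta)-p\varepsilon n\bigr)-o(n).
  \end{equation}
  Under (O) we have $\varepsilon=0$, and this is (b).

  Under (I), \eqref{eq:final} holds for the same $x$ and every
  $\varepsilon\in(0,1/2)$.
  Letting $\varepsilon\to0$ shows that $K_n(x)\ge Dn-o(n)$.
  So the coefficient $\gamma/p$ in \eqref{eq:final} may be replaced by any
  smaller positive number.
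  Using $\varepsilon/p$ in place of $\varepsilon$, we obtain (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{DLMT}
R. Dougherty, J. H. Lutz, R. D. Mauldin, and J. Teutsch,
Translating the Cantor set by a random real,
Trans. Amer. Math. Soc. 366 (2014).

\bibitem{Falconer}
K. J. Falconer,
Dimensions and measures of quasi self-similar sets,
Proc. Amer. Math. Soc. 106 (1989).

\bibitem{FF}
\'A. Farkas and J. M. Fraser,
On the equality of Hausdorff measure and Hausdorff content,
J. Fractal Geom. 2 (2015); arXiv:1411.0867.

\bibitem{GLMM}
X. Gu, J. H. Lutz, E. Mayordomo, and P. Moser,
Dimension spectra of random subfractals of self-similar fractals,
Ann. Pure Appl. Logic 165 (2014).

\bibitem{Hitchcock}
J. M. Hitchcock,
Correspondence principles for effective dimensions,
Theory Comput. Syst. 38 (2005).

\bibitem{Hochman14}
M. Hochman,
On self-similar sets with overlaps and inverse theorems for entropy,
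Ann. of Math. 180 (2014).

\bibitem{Hochman16}
M. Hochman,
Some problems on the boundary of fractal geometry and additive
combinatorics, arXiv:1608.02711.

\bibitem{HS}
M. Hochman and P. Shmerkin,
Local entropy averages and projections of fractal measures,
Ann. of Math. 175 (2012).

\bibitem{Hutchinson}
J. E. Hutchinson,
Fractals and self-similarity,
Indiana Univ. Math. J. 30 (1981).

\bibitem{Kenyon}
R. Kenyon,
Projecting the one-dimensional Sierpinski gasket,
Israel J. Math. 97 (1997).

\bibitem{LeCam}
L. Le Cam,
Convergence of estimates under dimensionality restrictions,
Ann. Statist. 1 (1973).

\bibitem{LL}
J. H. Lutz and N. Lutz,
Algorithmic information, plane Kakeya sets, and conditional dimension,
ACM Trans. Comput. Theory 10 (2018).

\bibitem{LM}
J. H. Lutz and E. Mayordomo,
Dimensions of points in self-similar fractals,
SIAM J. Comput. 38 (2008).

\bibitem{MN}
M. Mendel and A. Naor,
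Ramsey partitions and proximity data structures,
J. Eur. Math. Soc. 9 (2007).

\bibitem{OO}
D. Oberlin and R. Oberlin,
Dimensions of sums with self-similar sets, arXiv:1506.06938.

\bibitem{Porter}
C. P. Porter,
Length functions and the dimension of points in self-similar fractal trees,
arXiv:2403.04043.

\bibitem{Ryabko}
B. Ya. Ryabko,
Noiseless coding of combinatorial sources, Hausdorff dimension, and
Kolmogorov complexity,
Problems Inform. Transmission 22 (1986).

\bibitem{Schief}
A. Schief,
Separation properties for self-similar sets,
Proc. Amer. Math. Soc. 122 (1994).

\bibitem{Staiger93}
L. Staiger,
Kolmogorov complexity and Hausdorff dimension,
Inform. and Comput. 103 (1993).

\bibitem{Staiger98}
L. Staiger,
A tight upper bound on Kolmogorov complexity and uniformly optimal
prediction,
Theory Comput. Syst. 31 (1998).

\bibitem{Tadaki}
K. Tadaki,
A generalization of Chaitin's halting probability $\Omega$ and halting
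self-similar sets,
Hokkaido Math. J. 31 (2002); arXiv:nlin/0212001.

\end{thebibliography}

\end{document}
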